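# Recovering Centralized Optimal Control of Large-Scale Linear Systems with Few States per Agent: A Treewidth and Expansion Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed observer can reproduce a centralized control law if every agent estimates the whole state. Smaller observers suffice once the optimal gain is truncated to physical neighbors, but truncation gives up optimality. This paper shows that truncation can be avoided. We consider $N$ continuous-time subsystems of dimension $n$, with weights that follow the physical network, ideal communication links, and offline design with unrestricted gains. Let $\tau$ be the treewidth of the physical network and $1/\beta$ the vertex expansion of the communication network. We recover the untruncated LQR, LQG and central $H_\infty$ controllers to any accuracy with $O(n(\beta+\sqrt{\tau\beta})\log^4(nN))$ states per agent. This bound depends neither on the accuracy nor on the plant coefficients. For scalar subsystems and linear time-invariant controllers, its worst-case dependence on $\tau$ and $\beta$ is optimal up to logarithmic factors, even at a fixed accuracy. In particular, recovering the regulator of a generic symmetric chain takes at least $N/2$ states at some agent if communication follows the chain, and $O(\log^4N)$ states per agent over an expander.

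## I. Introduction

In a distributed observer, agents with partial measurements exchange information until each has reconstructed the state of the plant [2], [3]. Each agent can then evaluate its part of a centralized control law. The price is a local dimension comparable to that of the entire system.

Xu, Liu and Shi [1] asked whether centralized performance can be approached with a much smaller local dimension, which stays fixed while a gain parameter grows. In their cover-based observer, each agent estimates a set of subsystems containing its physical neighbors. Their benchmark is accordingly the optimal gain truncated to those neighbors, and the savings depend on the similarity of the physical and communication networks. The optimal gain itself is generally dense, so a cover containing every state that it uses would contain the whole system.

The usual way to handle a dense gain is spatial decay [4]–[6]. Under uniform regularity assumptions this gives near-optimal local controllers, with a communication range that grows as the tolerance shrinks. Low-rank approximations of Riccati solutions [7] also grow with the accuracy. Exact sparse implementations are known for special transportation problems [8], [9]. These results leave open how many states an agent needs to approach the true optimum of a general interconnected plant.

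There are two difficulties. First, the dense solution of a Riccati equation needs a compact description whose size does not grow with the accuracy. Second, this description must run stably on a given communication network without overloading any agent.

This paper makes three contributions, all in the model of Section II.

1. We recover the untruncated centralized controller with local order
$$O\Big(n\log^4(nN)\,\min\big\{\beta+\sqrt{\tau\beta},\ (\kappa\beta^2N)^{1/3}\big\}\Big),\tag{1}$$
where $\kappa\ge1$ bounds the number of physical edges per agent (Theorem 1). No spatial decay is assumed, and the two networks need not share any edge.
2. For scalar subsystems and linear time-invariant (LTI) controllers, we show that $\beta$ states are necessary for almost every symmetric plant on every connected physical network (Theorem 3). In the worst case, $\beta+\sqrt{\tau\beta}$ states are necessary up to a logarithmic factor, even at a fixed accuracy (Theorem 4).
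3. For noise-free plants, we recover state-feedback trajectories from jointly observable outputs with the order (1), using local saturation (Theorem 2). The observability of each subsystem, assumed in [1], is not needed.

The construction builds on known ideas. Cauchy-like changes of eigenbasis come from divide-and-conquer eigensolvers [10] and have been used for graph transforms [11]. Fast multiplication by matrices of low displacement rank is classical; see [12] and its references. We also use the block Krylov projections of [13] and the routing theorem of [14].

Section II formulates the problem. Section III constructs circuits for the centralized gains, and Section IV turns them into distributed control laws. Section V proves the lower bounds, and Section VI concludes.

*Notations:* $T[I,J]$ is the submatrix with rows $I$ and columns $J$, and $\oplus$ is the direct sum. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For stable strictly proper transfer matrices, $\|\cdot\|_*=\|\cdot\|_{H_2}+\|\cdot\|_{H_\infty}$. We write $\log$ for $\log_2$, and $\tilde O$ hides powers of $\log(nN)$.

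## II. Problem formulation

### A. Overall objectives

Consider $N\ge2$ interconnected subsystems
$$\dot x=Ax+Bu+w,\qquad y=Cx+v.\tag{2}$$
Here $x_i\in\mathbb R^n$, the vectors $u_i,y_i$ have dimension at most $n$, and $B,C$ are block diagonal.

The *physical network* $\mathcal G_p$ is an undirected graph on the agents, with edge set $\mathcal E_p$. A block matrix is *local* if its $(i,j)$ block vanishes unless $i=j$ or $\{i,j\}\in\mathcal E_p$. Blocks have size at most $n\times n$ unless stated otherwise. The matrix $A$ is local. Put
$$\tau=\max\{1,\operatorname{treewidth}(\mathcal G_p)\},\qquad \kappa=\max\{1,|\mathcal E_p|/N\}.$$

The *communication network* $\mathcal G_c$ is a strongly connected directed graph, and $\mathcal C_i$ is the set of in-neighbors of $i$. An undirected edge counts as two arcs. A *separation* is a partition $(X,S,Y)$ of the agents with $S\ne\emptyset$ and no arc from $X$ to $Y$. The sets $X,Y$ may be empty. The *bottleneck ratio*, which is the reciprocal of the vertex expansion, is
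$$\beta=\max_{(X,S,Y)}\frac{\min\{|X|,|Y|\}+|S|}{|S|}\in[1,N].$$

A *distributed controller* has the form
$$\dot z_i=\sum_{j\in\mathcal C_i\cup\{i\}}F_{ij}z_j+G_iy_i,\qquad u_i=H_iz_i,\qquad z(0)=0.\tag{3}$$
Its *local order* is $\max_i\dim z_i$. Signals that an agent merely relays count toward this order. The coefficients are designed offline and are unrestricted.

A *Riccati matrix* is a real symmetric $P$ such that
$$A_0^TP+PA_0-PG_0P+Q_0=0,\qquad A_0-G_0P\ \text{is Hurwitz},\tag{4}$$
where $A_0,G_0,Q_0\in\mathbb R^{nN\times nN}$ are local and $G_0,Q_0$ are symmetric.

**Assumption 1.** The centralized controller stabilizes (2). It is either $u=Kx$, in which case $y=x$ and $v$ is absent, or
$$\dot\xi=A_K\xi+B_Ky,\qquad u=C_K\xi,\qquad \xi_i\in\mathbb R^n.$$
Its matrices are obtained from local matrices and Riccati matrices by a bounded number of sums, products and inversions.

The implied constants in our upper bounds depend only on that number of operations.

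**Remark 1.** Assumption 1 covers the LQR gain $K=-R^{-1}B^TP$ with a local state weight and block diagonal $R$. It covers the standard LQG and central $H_\infty$ controllers [15] if, in addition, the process-noise weight is local and the measurement-noise weight is block diagonal. It also covers every stabilizing gain supported on physical neighbors, as in [1].

Let $\Phi_c$ and $\Phi_r$ be the transfer matrices from $(w,v)$ to $(x,u)$ under centralized and distributed control. Define $d^\star$ as the least $d$ with the following property: for every $\varepsilon>0$, some controller (3) of local order at most $d$ makes the closed-loop matrix Hurwitz and gives
$$\|\Phi_r-\Phi_c\|_*<\varepsilon.\tag{5}$$
Our objective is to determine $d^\star$.

Condition (5) implies the trajectory recovery sought in [1]. An initial state $x_0$ acts as an impulse in $w$, so the resulting errors in $(x,u)$ have $L_2$ norm at most $\varepsilon\|x_0\|$. For $e=x_r-x_c$ we have $e(0)=0$, and hence
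$$\sup_t\|e(t)\|^2\le2\|e\|_{L_2}\|\dot e\|_{L_2}\le2\|[A\ \ B]\|\,\varepsilon^2\|x_0\|^2.$$

### B. An illustrative example

Take $n=1$ and a symmetric local $A$, and consider the regulator problem
$$\dot x=Ax+u+w,\qquad J=\int_0^\infty(\|x\|^2+\|u\|^2)\,dt.\tag{6}$$
Its optimal gain is $K=-P(A)$, where $P(A)=A+(A^2+I)^{1/2}$.

The ratio $\beta$ is $\Theta(N)$ for trees, $\Theta(\sqrt N)$ for square grids and $O(1)$ for expanders. Planar graphs have $\tau=O(\sqrt N)$. Theorems 1 and 3 therefore give the following bounds on $d^\star$.

| Physical network | Communication network | Every $A$ | Almost every $A$ |
|---|---|---|---|
| chain | the same chain | $\tilde O(N)$ | at least $N/2$ |
| tree | expander | $O(\log^4N)$ | |
| connected planar | square grid | $\tilde O(\sqrt N)$ | $\Omega(\sqrt N)$ |
| planar | expander | $\tilde O(N^{1/4})$ | |
| $O(N)$ edges | expander | $\tilde O(N^{1/3})$ | |

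The first two rows show that, for the untruncated optimum, copying the physical network can be a very poor choice of communication network.

We use two known results on graphs.

**Lemma 1** ([16]). A graph of treewidth at most $\tau$ has a nonempty set of at most $\tau+1$ vertices whose removal leaves components containing at most half of the vertices each.

**Lemma 2** ([14], directed uniform flows). Consider a directed graph on $m$ nodes with arc capacities. Suppose that the arcs leaving each node set $U$ have total capacity at least $\sigma|U|(m-|U|)$. Then $\Omega(\sigma/\log m)$ units of flow can be routed simultaneously between all ordered pairs.

## III. Design of circuits for the centralized gains

### A. Circuits

We describe matrices by sparse systems of equations, in the spirit of [17]. Fix an integer $b\ge3$. A *gate* is a system of homogeneous linear equations over $\mathbb C$ in at most $b$ scalar variables. A *circuit* is a finite collection of gates. Its *size* is the number of incidences between gates and variables.

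A circuit *represents* $T$ if it has disjoint lists $q,o$ of input and output variables such that its equations can be solved for the remaining variables exactly when $o=Tq$. Let $L_b(T)$ be the least $W$ such that $T$ is a limit of matrices represented by circuits of size at most $W$. By definition, upper bounds on $L_b$ pass to limits.

Size will determine the total communication, and $b$ will determine the largest task assigned to one agent.

**Lemma 3.** The following hold.

1. Both $L_b(T_1T_2)$ and $L_b(T_1\oplus T_2)$ are at most $L_b(T_1)+L_b(T_2)$. Inversion and permutation of rows or columns preserve $L_b$.
2. For matrices with at most $m$ rows and columns, forming a sum or a submatrix costs an additional $O(m)$. Such a matrix with at most one nonzero entry per row costs $O(m)$.
3. Every $r\times r$ matrix has a circuit of size $O(r+r^2/b)$.
4. If $k$ is a power of two, the Fourier matrix of order $k$ has a circuit of size $O(k\log 2k)$.

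*Proof.* Products and direct sums are series and parallel connections. Inversion exchanges inputs with outputs, and permutations reorder them. For a sum, share the inputs and add the outputs. For a submatrix, set the unused inputs to zero and ignore the unused outputs. A row with at most one nonzero entry takes one gate.

For 3), cut the matrix into tiles of side at most $\lfloor b/2\rfloor$, use one gate per tile, and add the results. There are $O(1+r^2/b^2)$ tiles, each costing $O(\min\{r,b\})$. Part 4) is the fast Fourier transform. ∎

### B. Two structured maps

Let $m=kr$. For $a_i\in\mathbb C$ and $g_i\in\mathbb C^r$, the *evaluation map* sends the coefficients of a polynomial $p\in\mathbb C[\lambda]^r$ of degree less than $k$ to $(g_i^Tp(a_i))_{i=1}^m$.

Call the data *regular* if, for each $j\le k$ and each set $I$ of $jr$ indices, evaluation at $I$ is invertible on polynomials of degree less than $j$. Each determinant involved is a nonzero polynomial in the data. To see this, take distinct $a_i$ and use each coordinate vector $j$ times as $g_i$. Thus regular data are dense.

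For regular data and each such $I$, there is a monic $r\times r$ matrix polynomial $D_I$ of degree $j$ with
$$g_i^TD_I(a_i)=0,\qquad i\in I.\tag{7}$$
Indeed, the lower coefficients of each column solve an invertible linear system.

**Lemma 4.** If $k$ is a power of two, every evaluation map $E$ satisfies
$$L_b(E)=O\big(m(1+r/b)\log^2 2m\big).$$

*Proof.* We may assume that the data are regular. We use a matrix version of the remainder tree [18]. For $k>1$, split the indices into two halves. For each half $I$, division gives unique $p',p''$ of degree less than $k/2$ such that
$$p=D_Ip'+p''.$$
By (7), $p$ and $p''$ have the same evaluations at $I$.

Both sides of the division identity have degree less than $k$. It therefore holds if and only if it holds at the $k$th roots of unity. This can be imposed with $3r$ Fourier transforms, $k$ multiplications by $r\times r$ matrices, and $kr$ additions. The resulting circuit represents $p\mapsto p''$.

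Recursing on both halves gives circuits whose sizes satisfy
$$f(k)\le2f(k/2)+O(kr\log 2k+kr^2/b),\qquad f(1)=O(r+r^2/b).$$
The bound follows. ∎

**Lemma 5.** Let $\Lambda_0,\Lambda$ be $m\times m$ diagonal matrices, each with distinct diagonal entries. If $\operatorname{rank}(\Lambda_0T-T\Lambda)\le r$, then
$$L_b(T)=O\big(m(1+r/b)\log^2 2m\big).$$

*Proof.* We may assume $1\le r\le m$. Write $(a_i-c_j)T_{ij}=g_i^Th_j$, where $a_i,c_j$ are the diagonal entries and $g_i,h_j\in\mathbb C^r$. As $\delta\to0$, the numbers $g_i^Th_j/(a_i+\delta-c_j)$ converge to $T_{ij}$, except where $a_i=c_j$, in which case they vanish. There is at most one exception per row, and correcting the exceptions costs $O(m)$.

It thus suffices to treat $T_{ij}=g_i^Th_j/(a_i-c_j)$ with all $2m$ nodes distinct. By adding rows and columns, at most doubling $m$, we may assume $m=kr$ with $k$ a power of two. We may also assume that $(c_j,h_j)$ is regular.

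Transposing (7) gives a monic $D$ of degree $k$ with $D(c_j)h_j=0$ for all $j$. Since $\det D$ has degree $m$, its zeros are exactly the $c_j$, and they are simple. For $q\in\mathbb C^m$, the function
$$p(\lambda)=D(\lambda)\sum_j\frac{h_jq_j}{\lambda-c_j}$$
is a polynomial of degree less than $k$. If $R_j$ is the residue of $D^{-1}$ at $c_j$, then
$$(Tq)_i=g_i^TD(a_i)^{-1}p(a_i),\qquad q_j=\frac{h_j^*R_j}{\|h_j\|^2}\,p(c_j).$$
Thus $Tq=E_1p$ and $q=E_2p$ for two evaluation maps. The square matrix $E_2$ is onto, so $T=E_1E_2^{-1}$. Lemmas 3 and 4 complete the proof. ∎

### C. Eigenvectors and Riccati matrices

In this subsection $m=2nN$, and $W$ denotes either of
$$W_1=m\Big(1+\frac{n\tau}{b}\Big)\log^3m,\qquad W_2=k\kappa m+m\Big(1+\frac{m}{kb}\Big)\log^2m.\tag{8}$$
For $W_2$ we require that $b\ge4n$ and that $k\le N$ be a power of two.

**Lemma 6.** Let $M$ be local with $2n\times2n$ blocks. There are arbitrarily small complex diagonal matrices $\Delta$ such that $M+\Delta$ has simple spectrum and an eigenvector matrix $V$ with $L_b(V)=O(W)$.

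*Proof.* *The bound $W_1$.* Choose $\Delta$ so that $M+\Delta$ has simple spectrum after any set of its off-diagonal entries is replaced by zeros. The finitely many discriminants involved are nonzero polynomials in $\Delta$, by Gershgorin's theorem for widely separated diagonal entries. Such $\Delta$ are therefore dense. Rename $M+\Delta$ as $M$.

For a set $U$ of agents, let $M_U$ be the corresponding principal submatrix, and write $M_U=V_U\Lambda V_U^{-1}$. Apply Lemma 1 to the subgraph on $U$, obtaining a separator $S$ and components $U_1,U_2,\ldots$. Form $M_0$ from $M_U$ by zeroing all off-diagonal entries in the scalar rows and columns belonging to $S$. Then
$$\operatorname{rank}(M_0-M_U)\le4n(\tau+1).$$
Up to ordering, $M_0=V_0\Lambda_0V_0^{-1}$ with $V_0=I\oplus V_{U_1}\oplus V_{U_2}\oplus\cdots$. Both spectra are simple, and $T=V_0^{-1}V_U$ satisfies
$$\Lambda_0T-T\Lambda=V_0^{-1}(M_0-M_U)V_U.$$
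Since $V_U=V_0T$, Lemma 5 gives
$$L_b(V_U)\le\sum_jL_b(V_{U_j})+O\big(n|U|(1+n\tau/b)\log^2m\big).$$
The recursion has at most $1+\log N$ levels, and the sets on each level are disjoint. This proves the first bound.

*The bound $W_2$.* Put $r=\lceil m/k\rceil$ and enlarge $M$ to order $kr\le2m$ by a zero direct summand. The desired eigenvector matrix will be a submatrix of the enlarged one. Following [13], let $\Omega=I_r\otimes\mathbf 1_k$ and
$$\mathcal K(M)=[\Omega,\ M\Omega,\ \ldots,\ M^{k-1}\Omega].$$
The highest homogeneous part of $\det\mathcal K(M+\Delta)$, as a polynomial in $\Delta$, is $\det\mathcal K(\Delta)$. Up to sign this is a product of Vandermonde determinants, and so it is nonzero. Hence, for a dense set of $\Delta$, the spectrum of $M+\Delta$ is simple and $\mathcal K=\mathcal K(M+\Delta)$ is invertible.

Write $M+\Delta=V\operatorname{diag}(\lambda_i)V^{-1}$. Then $E=V^{-1}\mathcal K$ is the evaluation map with nodes $\lambda_i$, where $g_i^T$ is row $i$ of $V^{-1}\Omega$. Each block of $M+\Delta$ fits in one gate, so this matrix has a circuit of size $O(\kappa m)$. Horner's rule gives $L_b(\mathcal K)=O(k\kappa m)$. Now apply Lemmas 3 and 4 to $V=\mathcal KE^{-1}$. ∎

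**Proposition 1.** Every local matrix, every Riccati matrix, and every controller matrix in Assumption 1 satisfies $L_b=O(W)$.

*Proof.* A local matrix is a submatrix of one with $2n\times2n$ blocks. By Lemma 6, the latter is a limit of products $V\Lambda V^{-1}$ of cost $O(W)$.

For $P$ as in (4), consider the Hamiltonian
$$M=\begin{bmatrix}A_0&-G_0\\-Q_0&-A_0^T\end{bmatrix},\qquad 
M\begin{bmatrix}I&0\\P&I\end{bmatrix}=\begin{bmatrix}I&0\\P&I\end{bmatrix}\begin{bmatrix}A_0-G_0P&-G_0\\0&-(A_0-G_0P)^T\end{bmatrix}.$$
It has no eigenvalues on the imaginary axis, and its stable invariant subspace is the graph of $P$. This subspace varies continuously under small perturbations.

After grouping coordinates by agent, $M$ is local with $2n\times2n$ blocks. Apply Lemma 6, and let $V_1,V_2$ be the upper and lower halves of the matrix of stable eigenvectors of $M+\Delta$. For small $\Delta$ the matrix $V_1$ is invertible, and $V_2V_1^{-1}\to P$ as $\Delta\to0$. Thus $L_b(P)=O(W)$. Lemma 3 handles the operations in Assumption 1. ∎

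## IV. Distributed control law for large-scale linear systems

### A. Running a circuit on the communication network

We first need routes that overload no agent.

**Lemma 7.** For all ordered pairs $(i,j)$ there are random directed paths $\pi_{ij}$ from $i$ to $j$ in $\mathcal G_c$ such that, for every agent $a$,
$$\sum_{i,j}\Pr[a\in\pi_{ij}]\le\Gamma=O(\beta N\log N).$$

*Proof.* Replace each agent $a$ by nodes $a^-,a^+$ and an arc $a^-\to a^+$ of capacity one. Add an arc $a^+\to a^-$, and an arc $i^+\to j^-$ for each communication arc $(i,j)$. Give these added arcs capacity $N$.

Let $U$ be a nonempty proper node set. If an arc of capacity $N$ leaves $U$, then the outgoing capacity is at least $|U||U^c|/N$. Otherwise, let $X,S,Y$ consist of the agents with both copies, only the minus copy, and neither copy in $U$. These sets partition the agents, and no arc goes from $X$ to $Y$. Strong connectivity gives $S\neq\emptyset$. The outgoing capacity is $|S|$, while
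$$|U||U^c|\le2N\cdot2\big(\min\{|X|,|Y|\}+|S|\big)\le4\beta N|S|.$$

Thus Lemma 2 applies with $\sigma=1/(4\beta N)$. Decompose the flow from $i^-$ to $j^+$ into paths and normalize it to a probability distribution. Each path uses the unit arc of every agent that it visits, which gives the bound. ∎

Next we need a standard singular perturbation fact [19], in the following form.

**Lemma 8.** Let $F$ be Hurwitz, $\mathcal W(s)=H(sI-F)^{-1}G$ and $\Sigma=\mathcal W(0)$. Suppose that $\mathbf A_c=\mathbf A+\mathbf B\Sigma\mathbf C$ is Hurwitz. For all large $\theta$, the system
$$\dot\chi=\mathbf A\chi+\mathbf BH\eta+\mathbf E\omega,\qquad \dot\eta=\theta\big(F\eta+G(\mathbf C\chi+\mathbf D\omega)\big)$$
is exponentially stable, with constants independent of $\theta$. Its transfer matrix $\Psi_\theta$ from $\omega$ to $\chi$ converges in $\|\cdot\|_*$ to $\Psi=(sI-\mathbf A_c)^{-1}(\mathbf E+\mathbf B\Sigma\mathbf D)$.

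*Proof.* Set $\omega=0$ and $\tilde\eta=\eta+F^{-1}G\mathbf C\chi$. Then
$$\dot\chi=\mathbf A_c\chi+\mathbf BH\tilde\eta,\qquad \dot{\tilde\eta}=\theta F\tilde\eta+F^{-1}G\mathbf C\dot\chi.\tag{9}$$
Let $P_1,P_2$ solve the Lyapunov equations of $\mathbf A_c,F$ with right side $-I$. The derivative of $\chi^TP_1\chi+\tilde\eta^TP_2\tilde\eta$ is at most
$$-\|\chi\|^2-\theta\|\tilde\eta\|^2+c(\|\chi\|+\|\tilde\eta\|)\|\tilde\eta\|,$$
with $c$ independent of $\theta$. This proves uniform stability.

The functions $\Delta_\theta(s)=\mathcal W(s/\theta)-\Sigma$ are uniformly bounded on the imaginary axis and tend to zero uniformly on its bounded subsets. Their product with any fixed stable strictly proper matrix therefore tends to zero in $\|\cdot\|_*$. In particular, $\Xi_\theta=(sI-\mathbf A_c)^{-1}\mathbf B\Delta_\theta\to0$, and so
$$\Psi_\theta-\Psi=(I-\Xi_\theta\mathbf C)^{-1}\Xi_\theta(\mathbf C\Psi+\mathbf D)\to0.\qquad∎$$

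A *network filter* is a system of the form (3) with $F$ Hurwitz. Its *static gain* is $-HF^{-1}G$.

**Lemma 9.** Let $T$ be real, with at most $n$ rows and $n$ columns assigned to each agent. Suppose $L_b(T)\le W$ and $W\ge nN$. Then $T$ is a limit of static gains of network filters of local order
$$O\big((\beta W/N+b)\log N\big).\tag{10}$$

*Proof.* *Step 1: A stable solver.* Take a circuit of size at most $W$ for a matrix close to $T$, and let $T'$ be the real part of that matrix. Split the variables into real and imaginary parts, and substitute zero for the imaginary inputs. This gives a real circuit for $T'$ whose gates have at most $2b$ variables.

Replace each variable by one copy per occurrence, joined in a chain by equality gates. Discard unused internal variables and redundant equations within each gate. Finally, add one gate per input that equates the input variable to an external value $q_j$. The size is now $O(W)$, each variable lies in at most four gates, and no gate has more equations than variables.

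The equations take the form $Z\zeta=Z_0q$. They are solvable for every $q$, and every solution has output $T'q$. Consider the regularized saddle-point flow (cf. [20])
$$\dot\rho=-\rho+Z\zeta-Z_0q,\qquad \dot\zeta=-\delta\zeta-Z^T\rho,\qquad\delta>0.\tag{11}$$
For $q=0$, the derivative of $\|\rho\|^2+\|\zeta\|^2$ is $-2\|\rho\|^2-2\delta\|\zeta\|^2$, so (11) is stable. Its equilibrium has
$$\zeta=(\delta I+Z^TZ)^{-1}Z^TZ_0q.$$
As $\delta\to0$, this tends to the least-norm solution of $Z\zeta=Z_0q$. Fix $\delta$ so that the static gain is as close to $T'$ as desired.

*Step 2: Placement.* Call each variable and each gate a *unit*. A variable stores its entry of $\zeta$, and a gate stores its entries of $\rho$. To run (11), each incidence needs two scalar signals. The variable sends its value to the gate, and the gate returns its contribution to the corresponding entry of $Z^T\rho$. Each input or output needs one more signal, between a unit and the agent that owns it. Every unit meets at most $4b+1$ signals and has no more states than signals.

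Place the units at independent, uniformly random agents. Given the placement, route the signals independently using Lemma 7. Let $X_a$ count the routes that contain agent $a$, including their endpoints. Then
$$\mathbb EX_a\le O(W)\frac{\Gamma}{N^2}+2n\frac{\Gamma}{N}=O\Big(\frac{\beta W\log N}{N}\Big).$$

To handle dependence we use the coloring argument of [21]. Greedily color the signals with $h=8b+1$ colors so that signals sharing a unit have different colors. Routes of one color are independent. Writing $X_{a,c}$ for the contribution of color $c$, Hölder's inequality gives
$$\mathbb E\,e^{X_a/h}\le\prod_c\big(\mathbb E\,e^{X_{a,c}}\big)^{1/h}\le e^{2\mathbb EX_a/h}.$$
Hence $X_a>2\mathbb EX_a+h\ln(2N)$ has probability at most $1/(2N)$. With probability at least $1/2$, all the $X_a$ are therefore bounded by (10). Fix such an outcome.

*Step 3: Relaying.* Pass each signal through one lag $\mu/(s+\mu)$ at every agent on its route. The resulting system has the form (3), with at most $2X_a$ states at agent $a$. The lags on internal signals form a stable filter with identity static gain, so Lemma 8 gives stability for large $\mu$. The input and output lags are in series and do not affect stability. The static gain is unchanged. ∎

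### B. The ability of performance recovery

**Theorem 1.** Under Assumption 1, for every strongly connected communication network, $d^\star$ is bounded by (1).

*Proof.* Apply Proposition 1 and Lemma 9 to $K$, or separately to $A_K,B_K,C_K$. Choose the static gains close enough to these matrices that the perturbed centralized loop is stable and its transfer matrix is within $\varepsilon/2$ of $\Phi_c$. Fix the corresponding network filters.

In the static case, use $u=\mathcal W_K(s/\theta)x$. In the dynamic case, agent $i$ also stores $\xi_i$, and we use
$$\dot\xi=\mathcal W_A(s/\theta)\xi+\mathcal W_B(s/\theta)y,\qquad u=\mathcal W_C(s/\theta)\xi.$$
Both controllers have the form (3) and local order (10).

Apply Lemma 8 with $\chi=x$ or $\chi=(x,\xi)$. For large $\theta$ the loop is stable, and the transfer matrix $\Psi_\theta$ from $(w,v)$ to $\chi$ converges to its perturbed centralized counterpart $\Psi$. The transfer matrix to $u$ is $\mathcal W(s/\theta)\mathbf C_u\Psi_\theta$, where $\mathcal W$ is $\mathcal W_K$ or $\mathcal W_C$, and $\mathbf C_u$ selects $x$ or $\xi$. Its error is
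$$\mathcal W(s/\theta)\mathbf C_u(\Psi_\theta-\Psi)+\big(\mathcal W(s/\theta)-\mathcal W(0)\big)\mathbf C_u\Psi,$$
which tends to zero as in Lemma 8. Thus (5) holds for large $\theta$.

It remains to choose the parameters in (8). Taking $W_1$ and $b=4n\lceil\sqrt{\tau\beta}\rceil$ in (10) gives the first bound in (1).

For the second, put $D=(\kappa\beta^2N)^{1/3}\ge\beta$. If $N\le\kappa^2\beta$, then $\beta+\sqrt{\tau\beta}\le2\sqrt{N\beta}\le2D$, and the first bound suffices. Otherwise, take $W_2$ with $b=4n\lceil D\rceil$, and let $k$ be the largest power of two not exceeding $D/(\kappa\beta)$. Then
$$\frac{\beta W_2}{N}=O\Big(n\Big(\beta k\kappa+\beta+\frac{\beta N}{kD}\Big)\log^2(nN)\Big)=O\big(nD\log^2(nN)\big).\qquad∎$$

**Remark 2.** The accuracy affects the circuit coefficients and the parameters $\delta,\mu,\theta$, but not the bound on the number of states. We do not bound these gains, and we do not claim robustness to link noise, delays or rounding.

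### C. Recovery from jointly observable outputs

We now treat the task of [1], in which agents measure only $y_i$ and must reproduce a state-feedback trajectory. As in [1] and [22], saturation protects the plant from observer peaking.

**Theorem 2.** Let $w=v=0$, let $(C,A)$ be observable, and let $K$ be a state-feedback gain as in Assumption 1. For all $R_0,\varepsilon>0$ there is a controller
$$\dot z_i=\sum_{j\in\mathcal C_i\cup\{i\}}F_{ij}z_j+G_iy_i+G_i'u_i,\qquad u_i=\operatorname{sat}(H_iz_i),\qquad z(0)=0,$$
of local order (1), where sat is a componentwise saturation at a suitable level, with the following property. Whenever $\|x_0\|\le R_0$, all closed-loop states tend to zero and
$$\sup_{t\ge0}\|x(t)-e^{(A+BK)t}x_0\|<\varepsilon.$$

*Proof.* *Step 1: A fast observer gain.* We use the classical Gramian construction. For $\sigma>\|A\|$, let
$$P_\sigma^{-1}=\int_0^\infty e^{-2\sigma t}e^{-A^Tt}C^TCe^{-At}\,dt\succ0,\qquad K_o=P_\sigma C^T.$$
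The Lyapunov equation for this integral shows that $P_\sigma$ is rational in $\sigma$ and that
$$(A+\sigma I)P_\sigma+P_\sigma(A+\sigma I)^T=P_\sigma C^TCP_\sigma,$$
$$A-K_oC=-P_\sigma(A^T+2\sigma I)P_\sigma^{-1}.$$
Thus $P_\sigma$ is a Riccati matrix with data $(A^T+\sigma I,\,C^TC,\,0)$. By rationality there are $c,a$ such that $\|e^{(A-K_oC)t}\|\le c\sigma^ae^{-\sigma t}$ for all large $\sigma$.

*Step 2: The centralized loop.* Write $x_c(t)=e^{(A+BK)t}x_0$. Choose the saturation level above $1+\sup\|Kx_c(t)\|$, with the supremum over $t\ge0$ and $\|x_0\|\le R_0$. Consider
$$\dot\xi=(A-K_oC)\xi+K_oy+Bu,\qquad u=\operatorname{sat}(K\xi),\qquad\xi(0)=0.$$
Up to time $\sigma^{-1/2}$, boundedness of $u$ gives $x-x_c=O(\sigma^{-1/2})$. From that time on, $\xi-x$ tends to zero uniformly as $\sigma\to\infty$. While the saturation is inactive,
$$\tfrac{d}{dt}(x-x_c)=(A+BK)(x-x_c)+BK(\xi-x).$$
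For large $\sigma$, the difference $x-x_c$ therefore stays small, and the saturation remains inactive after time $\sigma^{-1/2}$. Fix $\sigma$ so that the error is below $\varepsilon/4$. The solutions tend to zero uniformly in $x_0$.

These conclusions persist, with error below $\varepsilon/2$, under small changes of the three matrices $A-K_oC$, $K_o$ and $K$. Indeed, a quadratic Lyapunov function of the linear loop remains valid and has small invariant sublevel sets free of saturation. All solutions enter the interior of such a set by a common time, and until then they depend continuously on the matrices.

*Step 3: Distribution.* By Proposition 1 and Lemma 9, we can choose such perturbed matrices to be static gains of network filters of local order (1). Fix these filters and speed them up by $\theta$. Agent $i$ stores $\xi_i$ and computes $B_iu_i$ itself.

With $\chi=(x,\xi)$ and $\tilde\eta$ as in Lemma 8, we have $\dot\chi=f(\chi,\tilde\eta)$, where $f$ is globally Lipschitz, independent of $\theta$, and zero at the origin. The second equation of (9) still holds. On a fixed interval $[0,T]$, the function $\|\chi\|^2+\tilde\eta^TP_2\tilde\eta$ grows at most exponentially, at a rate independent of $\theta$. Hence $\dot\chi$ is uniformly bounded there, and (9) gives
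$$\|\tilde\eta(t)\|\le c_1e^{-c_2\theta t}+c_T/\theta.$$
By Gronwall's inequality, $\chi$ converges uniformly on $[0,T]$ to the solution of the perturbed loop of Step 2.

Choosing first $T$ and then $\theta$ large makes the full state at time $T$ arbitrarily small, and also makes $x_c$ arbitrarily small on $[T,\infty)$. The uniform stability in Lemma 8 then keeps the state small, keeps the saturation inactive, and gives convergence to zero. ∎

## V. Lower bounds on the local order

This section concerns problem (6) and LTI controllers (3). Write $K_r(s)=H(sI-F)^{-1}G$. Call $s_0\in[1,2]$ *admissible* if it is not an eigenvalue of any principal submatrix of $F$. The transfer matrix from $w$ to $x$ satisfies
$$\Phi_r^x(s_0)^{-1}=s_0I-A-K_r(s_0),\tag{12}$$
and $\|\Phi_r^x(s_0)-\Phi_c^x(s_0)\|\le\|\Phi_r-\Phi_c\|_{H_\infty}$.

For local order $d$, every separation gives a cut-set bound of the kind used in network coding [23]:
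$$\operatorname{rank}K_r(s_0)[Y\cup S,\,X\cup S]\le d|S|.\tag{13}$$
Indeed, if the inputs at $Y$ vanish, then $z_Y=(s_0I-F_{YY})^{-1}F_{YS}z_S$. The outputs at $Y\cup S$ are then linear functions of $z_S$.

### A. Every bottleneck is an obstruction

**Lemma 10.** If $\mathcal G_p$ is connected, then for almost every real symmetric local $A$, all minors of $P(A)$ are nonzero.

*Proof.* Let $\mathcal S$ be the set of complex symmetric local matrices with simple spectrum and no eigenvalue $\pm\mathrm i$. It is the complement of a complex hypersurface, and hence is connected. Let $\mathcal U$ consist of the pairs $(A,p)$ with $A\in\mathcal S$ such that
$$\lambda_j=(p_j-1/p_j)/2,\qquad j=1,\ldots,N,$$
lists the eigenvalues of $A$. Each $\lambda_j$ has two distinct preimages, $p_j$ and $-1/p_j$. Thus $\mathcal U$ is a covering of $\mathcal S$ with $2^NN!$ sheets.

We claim that $\mathcal U$ is connected. Start at a diagonal matrix $\operatorname{diag}(a_j)\in\mathcal S$. Moving one diagonal entry around $\mathrm i$ exchanges its two preimages and fixes the others. For a physical edge $\{j,l\}$, insert $t$ in positions $(j,l)$ and $(l,j)$. The two affected eigenvalues are
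$$\tfrac12(a_j+a_l)\pm\sqrt{\tfrac14(a_j-a_l)^2+t^2}.$$
A loop from $t=0$ around one zero of the radicand exchanges them. This loop can avoid the finitely many $t$ for which the matrix leaves $\mathcal S$. Since $\mathcal G_p$ is connected, these transpositions generate all permutations. The two kinds of loops therefore connect all sheets.

The rank-one spectral projectors $\Pi_j$ are holomorphic on the connected complex manifold $\mathcal U$. For index sets with $|I|=|J|=r$, put
$$c_{IJ}=\det(\Pi_1+\cdots+\Pi_r)[I,J].$$
At a diagonal matrix with suitably ordered eigenvalues, $c_{II}=1$. So $c_{II}\not\equiv0$, and likewise $c_{JJ}\not\equiv0$. Since the sum of projectors has rank $r$, we have $c_{IJ}c_{JI}=c_{II}c_{JJ}$. Hence $c_{IJ}\not\equiv0$.

Fix a point where $c_{IJ}\ne0$. The polynomial $\det(\sum_jt_j\Pi_j)[I,J]$ is nonzero and affine in each $t_j$. It cannot vanish on the whole product of the two-element sets $\{p_j,-1/p_j\}$. Therefore
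$$f=\det\Big(\sum_jp_j\Pi_j\Big)[I,J]$$
is not identically zero on $\mathcal U$.

For real $A$ and positive $p_j$, we have $f=\det P(A)[I,J]$. If this vanished for all real $A$, then $f$ would vanish on a complex neighborhood, and hence on $\mathcal U$. So the minor is a nonzero real analytic function of $A$, and its zero set has measure zero. ∎

**Theorem 3.** Let $\mathcal G_p$ be any connected physical network and $\mathcal G_c$ any strongly connected communication network. For almost every symmetric local $A$, problem (6) has $d^\star\ge\beta$. If also $\tau\le\beta$, then for almost every such $A$,
$$\beta\le d^\star=O(\beta\log^4N).$$

*Proof.* Take a sequence of controllers of local order at most $d^\star$ with $\Phi_r\to\Phi_c$. Choose $s_0$ admissible for all of them, which excludes only countably many values. By (12), $K_r(s_0)\to-P(A)$. The bound (13) passes to the limit, so Lemma 10 gives
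$$\min\{|X|,|Y|\}+|S|\le d^\star|S|$$
for every separation. The upper bound is Theorem 1. ∎

### B. Sharpness at a fixed accuracy

We use three known facts.

- Cubic graphs with edge expansion bounded below by an absolute positive constant exist on every even number $\nu\ge4$ of vertices [24].
- For an absolute constant $c_0$, at least three quarters of the $r\times r$ matrices with entries $\pm1$ have norm at most $c_0\sqrt r$ [25].
- If $E\ge Q$, then $E$ real polynomials of degree at most $D$ in $Q$ variables have at most $(8eDE/Q)^Q$ sign patterns in $\{-,0,+\}^E$ [26], [27].

**Theorem 4.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\ell\ge1$ be an integer, let $\nu\ge4$ be even, and let $1\le\tau<N=\ell\nu$. There are networks on $N$ agents with treewidth $\tau$ and $\beta=\Theta(\ell)$, and a problem (6) with $\|A\|\le1$, such that every stabilizing controller (3) with $\|\Phi_r-\Phi_c\|_{H_\infty}\le\varepsilon_0$ has local order
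$$\Omega\Big(\beta+\sqrt{\tau\beta/\log N}\Big).$$

*Proof.* *Step 1: The networks.* Join distinct agents $i,j$ physically when $|i-j|\le\tau$. This graph has treewidth $\tau$. For communication, make each residue class modulo $\nu$ a star on $\ell$ agents, and join the $\nu$ centers by a cubic expander.

Removing one center shows that $\beta\ge\ell$. Conversely, given a separation, mark the at most $|S|$ stars that meet $S$. Every other star lies wholly in $X$ or wholly in $Y$. This defines a separation of the expander, whose bottleneck ratio is bounded. Thus $\beta=O(\ell)$.

*Step 2: Accuracy of the gain.* Let $d$ be the largest, over symmetric local $A$ with $\|A\|\le1$, of the least local order achieving accuracy $\varepsilon_0$. It is finite by Theorem 1, and it suffices to bound it from below.

For such $A$, the matrix $\Phi_c^x(s_0)^{-1}=s_0I+(A^2+I)^{1/2}$ has norm at most $4$. If $\varepsilon_0\le1/8$, then (12) gives $\|K_r(s_0)-K\|\le32\varepsilon_0$ at every admissible $s_0$. Also $A=(K^{-1}-K)/2$ and $\|K^{-1}\|<3$. For small $\varepsilon_0$, it follows that
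$$\hat A=\tfrac12\big(K_r(s_0)^{-1}-K_r(s_0)\big)\quad\text{satisfies}\quad\|\hat A-A\|=O(\varepsilon_0).\tag{14}$$

First let $A$ be the adjacency matrix of the matching $\{i,i+1\}$, $i\equiv1\pmod\nu$. The block of $K$ between the first two stars is $-I_\ell$. If $32\varepsilon_0<1$, the corresponding block of $K_r(s_0)$ is invertible. Applying (13) with $S$ the center of the first star gives $d\ge\ell$.

*Step 3: Counting controller parameters.* Pad all local states to dimension $d$ and eliminate the states of the leaves at $s=s_0$. This gives
$$K_r(s_0)=D_0+H_0Z^{-1}G_0'.$$
Here $D_0$ is diagonal. Each row of $H_0$ and each column of $G_0'$ has $d$ possibly nonzero entries, located at the center of the corresponding star. The matrix $Z$ has $4\nu$ possibly nonzero $d\times d$ blocks. Since $d\ge\ell$, the number of parameters is
$$Q=N+2Nd+4\nu d^2\le7Nd^2/\ell.$$
We may assume $d\le N$, since otherwise the theorem is immediate. The entries of $\hat A$ are then fixed rational functions of these parameters, of degree $O(N^3)$.

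*Step 4: Counting plants.* Put $r=\lceil\tau/2\rceil$ and take $\lfloor N/(2r)\rfloor$ disjoint groups of $2r$ consecutive agents. On each group let $A$ have a block
$$\frac1{c_0\sqrt r}\begin{bmatrix}0&\Theta\\\Theta^T&0\end{bmatrix},\qquad\Theta\in\{\pm1\}^{r\times r},\quad\|\Theta\|\le c_0\sqrt r,$$
and let $A$ vanish elsewhere. These matrices are local and have norm at most one. They involve
$$E=r^2\lfloor N/(2r)\rfloor\ge rN/4$$
signs. There are at least $2^{E/2}$ such matrices, because $\frac34\,2^{r^2}\ge2^{r^2/2}$.

By (14), the squared Frobenius norm of $\hat A-A$ is $O(\varepsilon_0^2N)$. Each incorrect sign contributes at least $1/(c_0^2r)$. For a small absolute $\varepsilon_0$, at most $E/100$ of the $E$ signs of $\hat A$ are therefore incorrect. One sign pattern is this close to at most
$$\sum_{j\le E/100}\binom Ej\le2^{E/10}$$
plants. So $\hat A$ must take at least $2^{2E/5}$ sign patterns.

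Either $Q>E$, or the sign-pattern bound applies to the products of numerators and denominators of these $E$ entries. In both cases $E=O(Q\log N)$. Hence $\tau N=O(Nd^2\log N/\ell)$. Together with $d\ge\ell$ and $\beta=\Theta(\ell)$, this proves the theorem. ∎

**Remark 3.** By Theorems 1 and 4, in the worst case for given $\tau$ and $\beta$, arbitrarily accurate recovery costs only a polylogarithmic factor more states than recovery to one fixed accuracy. The term $\sqrt{\tau\beta}$ is sharp as a function of these two parameters. We do not claim that it is necessary for every pair of networks.

## VI. Conclusions

Centralized Riccati-based controllers with local data can be recovered to any accuracy without truncation. For scalar subsystems and LTI controllers, the worst-case local order is $\beta+\sqrt{\tau\beta}$ up to logarithmic factors. When $\tau\le\beta$, which includes every physical tree, the order for a generic problem (6) on a connected physical network is determined up to such factors by the communication network alone.

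The results are asymptotic, and they assume ideal links and unrestricted gains. The lower bounds do not cover time-varying or nonlinear controllers. It remains open whether the exponents $1/4$ for planar plants and $1/3$ for general sparse plants over expanders can be improved.
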